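# Counting and Sampling the Optimal DAGs of a Non-Chordal Markov Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov network has a Markov equivalent DAG only if it is chordal, and in that case these DAGs can be counted and sampled in polynomial time. For any other network, the closest substitutes are the inclusion-optimal DAGs, which may fill superexponentially many equivalence classes. We show that both the DAGs and their classes can be counted and uniformly sampled in time polynomial in the size of the network and its number of minimal separators. The classes correspond to the minimal triangulations, so these can be counted and sampled as well. Without a bound on the separators, both numbers are #P-hard to compute and NP-hard to approximate.

## 1 Introduction

Conditional independence is commonly described by undirected graphs, called Markov networks, or by directed acyclic graphs (DAGs). A Markov network can be translated into a DAG without loss exactly when it is chordal (Andersson, Madigan, and Perlman 1997). The translations are then its acyclic moral orientations, and they form one Markov equivalence class. Wienöbst, Bannach, and Liśkiewicz (2021) showed with their *Clique-Picking* algorithm that this class can be counted and sampled in polynomial time. Later work improved the sampler and the run time (Wienöbst, Bannach, and Liśkiewicz 2023; Liu, He, and Guo 2025), again for chordal graphs.

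If the network is not chordal, a DAG that asserts no false independence must give up some true ones. It is *inclusion-optimal* if no other such DAG retains a strict superset of its independences. This is the guarantee that greedy equivalence search offers, in the large-sample limit, for data faithful to the network (Chickering and Meek 2002). We ask: *how many optimal DAGs does a Markov network have, into how many classes do they fall, and can one draw from them uniformly?*

The classes correspond to the minimal triangulations of the network. These can be listed in incremental polynomial time (Carmeli et al. 2021) and with polynomial delay (Brosse, Limouzy, and Mary 2022), so one could apply Clique-Picking to each of them. However, already a cycle has exponentially many. The dynamic program of Bouchitté and Todinca (2001; 2002) finds a *best* minimal triangulation in time polynomial in the number of minimal separators. It has been adapted to ranked enumeration (Ravid, Medini, and Kimelfeld 2019) and to uniqueness tests (Gysel 2013), but we know of no counting version.

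The obstacle is that such a program builds a triangulation once for each of many rooted clique trees. In the related task of averaging over all chordal graphs, Kangas, Niinimäki, and Koivisto (2015) correct this bias by importance sampling. Hébert-Johnson, Lokshtanov, and Vigoda (2023) count all labeled chordal graphs through canonical clique trees, in a setting without an input graph. Clique-Picking removes its own overcounting with *forbidden prefixes*. It reads them off one fixed clique tree, which does not exist when the triangulation varies.

We show that the forbidden prefixes can be read off the non-chordal network itself, consistently for all of its minimal triangulations. They then single out one starting clique for every DAG and one for every triangulation. This gives exact counting and uniform sampling in polynomial time on all graph classes with polynomially many minimal separators, and in time $1.7347^n n^{O(1)}$ on all graphs.

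Our rule compares the components of a separator by their smallest vertices. This comparison and Lemma 3 below are due to Tamaki (2019), who uses them to prune a treewidth algorithm, where the existence of a suitable clique suffices. What we add is that the clique is *unique*, and that the same rule governs orientations. We also prove that some restriction on the input is necessary, even for approximation. For counting minimal separators themselves, such hardness was shown by Goldberg, Gysel, and Lapinskas (2016).

After the preliminaries, Section 3 decomposes the optimal DAGs and Section 4 resolves the overcounting. Section 5 gives the algorithm, and Section 6 states the main results. The main text sketches the central arguments, and the appendix contains complete proofs.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,n\}$ and $m$ edges. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. Components are viewed as vertex sets. A component $C$ of $G-X$ is a *full component of $X$* if $N(C)=X$. A *minimal separator* is a set with at least two full components, and $\Delta(G)$ is the set of minimal separators.

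A graph is *chordal* if it has no induced cycle of length at least four. A *triangulation* of $G$ is a chordal supergraph on $V$. It is *minimal* if it contains no other triangulation. A *potential maximal clique* is a maximal clique of some minimal triangulation, and $\Pi(G)$ is the set of these. We write $G\langle C\rangle$ for the graph $G[N[C]]$ with $N(C)$ completed to a clique.

**Fact 1** (Bouchitté and Todinca 2001). *The following hold in every connected graph $G$.*

*(a) A set $K$ belongs to $\Pi(G)$ if and only if it has no full component and any two nonadjacent vertices of $K$ lie in $N(D)$ for a common component $D$ of $G-K$.*

*(b) The minimal separators contained in $K\in\Pi(G)$ are exactly the sets $N(D)$ for the components $D$ of $G-K$. For each such separator $X$, the set $K\setminus X$ lies in a single full component of $X$.*

*(c) The minimal triangulations with maximal clique $K\in\Pi(G)$ are exactly the unions of the complete graph on $K$ with one minimal triangulation of $G\langle D\rangle$ for each component $D$ of $G-K$.*

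**Fact 2.** *Let $G$ be connected and not complete. Then $\Delta=\Delta(G)$ can be listed in time $O(n^3|\Delta|)$ (Berry, Bordat, and Cogis 2000). The set $\Pi(G)$ has $O(n|\Delta|^2)$ elements and can be listed in time $O(n^2m|\Delta|^2)$ (Bouchitté and Todinca 2002), and also in time $O(1.7347^n)$ (Fomin and Villanger 2010).*

An *acyclic moral orientation* (AMO) is an acyclic orientation in which the parents of every vertex form a clique. Exactly the chordal graphs have AMOs, and an AMO of a connected graph has a unique source.

Let $\mathcal I(G)$ be the set of separation statements of $G$, and let $\mathcal I(\alpha)$ be the set of d-separation statements of a DAG $\alpha$. Graphs with the same statements are *Markov equivalent*. Every AMO $\alpha$ of a chordal graph $H$ satisfies $\mathcal I(\alpha)=\mathcal I(H)$ (Andersson, Madigan, and Perlman 1997).

A DAG $\alpha$ on $V$ is an *I-map* of $G$ if $\mathcal I(\alpha)\subseteq\mathcal I(G)$. It is *optimal* if, in addition, no I-map $\beta$ satisfies $\mathcal I(\alpha)\subsetneq\mathcal I(\beta)$. We write $\#\mathrm{OPT}(G)$ for the number of optimal DAGs and $\#\mathrm{TRI}(G)$ for the number of minimal triangulations.

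## 3 Optimal DAGs and Minimal Triangulations

The first step follows from the classical description of fill edges by paths (Rose, Tarjan, and Lueker 1976).

**Lemma 1.** *The optimal DAGs of $G$ are exactly the AMOs of its minimal triangulations. They form $\#\mathrm{TRI}(G)$ Markov equivalence classes.*

Thus, for chordal $G$, the number $\#\mathrm{OPT}(G)$ is the one computed by Clique-Picking. Both of our numbers are multiplicative over connected components, so the algorithms may assume that $G$ is connected. Their subproblems are the following.

**Definition 1.** A *block* is either $V$ or a full component of a minimal separator. Let $C$ be a block and $S=N(C)$.

1. $\mathcal T(C)$ is the set of minimal triangulations of $G\langle C\rangle$, and $t(C)=|\mathcal T(C)|$.
2. $\mathcal A(C)$ is the set of pairs $(H,\alpha)$, where $H\in\mathcal T(C)$ and $\alpha$ is an acyclic orientation of the edges of $H$ not inside $S$. We require that no edge points into $S$ and that the parents of each vertex form a clique of $H$. We put $a(C)=|\mathcal A(C)|$.
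3. $\Pi(C)$ consists of all $K\in\Pi(G)$ with $S\subsetneq K\subseteq N[C]$. For such $K$, let $\mathcal C(K,C)$ be the set of components of $G[C\setminus K]$.

By Lemma 1, we have $a(V)=\#\mathrm{OPT}(G)$ and $t(V)=\#\mathrm{TRI}(G)$. A clique $Q\supseteq S$ of $H$ is *initial* in $(H,\alpha)$ if no edge points into $Q$ from outside. The edges inside $Q$ define a permutation of $Q\setminus S$.

**Lemma 2.** *Let $C$ be a block and $S=N(C)$.*

*(a) If $H\in\mathcal T(C)$, every maximal clique of $H$ that contains $S$ belongs to $\Pi(C)$.*

*(b) Let $K\in\Pi(C)$. Every $D\in\mathcal C(K,C)$ is a block. Restriction to the sets $N[D]$ is a bijection from the graphs in $\mathcal T(C)$ with maximal clique $K$ onto $\prod_D\mathcal T(D)$.*

*(c) Fix also a permutation $\pi$ of $K\setminus S$. Restriction is a bijection from the pairs in $\mathcal A(C)$ in which $K$ is an initial maximal clique ordered by $\pi$ onto $\prod_D\mathcal A(D)$.*

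Summing these products over all $K$ and $\pi$ reaches every object, but in general more than once.

**Example 1.** The 4-cycle has two minimal triangulations with ten AMOs each. Its potential maximal cliques are the four triples, and every product above equals one. The plain sums give $4$ triangulations and $4\cdot3!=24$ DAGs, whereas the correct values are $2$ and $20$. ⋄

## 4 Forbidden Prefixes without a Clique Tree

Clique-Picking decides at each separator which of its *flowers* should receive an AMO. In a chordal graph, the flowers of a separator correspond to its full components. A minimal triangulation does not change the full components of any of its cliques (Lemma 5 in the appendix). We can therefore make the decision once, in $G$.

**Definition 2.** For $X\in\Delta(G)$, let $\mathrm{lead}(X)$ be the full component of $X$ whose smallest vertex is least. The *forbidden prefixes* of $K\in\Pi(G)$ are
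$$\mathrm{FP}(K)=\{X\in\Delta(G)\mid X\subseteq K,\ K\cap\mathrm{lead}(X)=\emptyset\}.$$
For $S\subsetneq K$, let $\mathrm{FP}(K,S)=\{X\in\mathrm{FP}(K)\mid S\subsetneq X\}$. A permutation of $K\setminus S$ is *allowed* if none of its prefixes equals, as a set, $X\setminus S$ for some $X\in\mathrm{FP}(K,S)$. The number of allowed permutations is $\phi(K,S)$.

**Lemma 3** (Tamaki 2019). *The members of $\mathrm{FP}(K)$ form a chain under inclusion.*

The next two propositions are the core of the paper. In both, $C$ is a block and $S=N(C)$.

**Proposition 1.** *Every $(H,\alpha)\in\mathcal A(C)$ has exactly one initial maximal clique $K$ whose permutation of $K\setminus S$ is allowed.*

*Sketch of Proof.* The initial cliques form a tree with root $S$, and the children of a node correspond to its full components. Exactly one path enters the leading component at every branching. ∎

**Proposition 2.** *Every $H\in\mathcal T(C)$ has exactly one maximal clique $K\supseteq S$ with $\mathrm{FP}(K,S)=\emptyset$.*

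*Sketch of Proof.* To find $K$, move repeatedly into the leading component of the smallest forbidden prefix. That component shrinks in each step. If there were two such cliques, the side of each would contain a smaller vertex than the side of the other. ∎

## 5 Clique-Picking on Arbitrary Graphs

We group the objects by the clique that the propositions assign to them.

**Theorem 1.** *For every block $C$ with $S=N(C)$,*
$$a(C)=\sum_{K\in\Pi(C)}\phi(K,S)\prod_{D\in\mathcal C(K,C)}a(D),$$
$$t(C)=\sum_{\substack{K\in\Pi(C)\\ \mathrm{FP}(K,S)=\emptyset}}\ \prod_{D\in\mathcal C(K,C)}t(D).$$

The coefficients can be handled as in the chordal case (Wienöbst, Bannach, and Liśkiewicz 2021; 2023).

**Lemma 4.** *At least half of the permutations of $K\setminus S$ are allowed, and*
$$\phi(K,S)=|K\setminus S|!-\sum_{X\in\mathrm{FP}(K,S)}|X\setminus S|!\cdot\phi(K,X).$$

**Algorithm 1.** *Input:* a connected graph $G$. *Output:* $\#\mathrm{OPT}(G)$ and $\#\mathrm{TRI}(G)$.

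1. List $\Delta(G)$ and $\Pi(G)$.
2. Compute $\mathrm{lead}(X)$ for all $X\in\Delta(G)$ and $\mathrm{FP}(K)$ for all $K\in\Pi(G)$.
3. For the blocks $C$ in order of increasing size, compute $a(C)$ and $t(C)$ by Theorem 1 and Lemma 4.
4. Return $a(V)$ and $t(V)$.

**Example 2.** Take the cycle $1-2-3-4-5-1$ and abbreviate $\{1,3\}$ by $13$. The separators $13, 14, 24, 25, 35$ have the leading components $2, 23, 15, 1, 12$, respectively. Blocks with one vertex have $a=t=1$, and blocks with two vertices have $a=t=2$. For $C=V$ we obtain:

| $K$ | $\mathrm{FP}(K)$ | $\phi(K,\emptyset)$ | product |
|---|---|---|---|
| 123, 125 | none | 6 | 2 |
| 124 | none | 6 | 1 |
| 234, 345, 145 | 24, 35, 14, respectively | 4 | 2 |
| 134, 135 | 13 | 4 | 1 |
| 235, 245 | 25 | 4 | 1 |

Hence $\#\mathrm{OPT}(G)=24+6+24+8+8=70$, and the first two rows give $\#\mathrm{TRI}(G)=2+2+1=5$. Indeed, the pentagon has five minimal triangulations with 14 AMOs each. ⋄

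## 6 The Complexity of #OPT and #TRI

In the next two theorems, an arithmetic operation or the draw of a uniform random integer counts as one step. All integers have $O(n^2)$ bits.

**Theorem 2.** *Given $\Delta(G)$ and $\Pi(G)$, Algorithm 1 takes $O\big(n^2(|\Delta(G)|+|\Pi(G)|)\big)$ steps.*

All terms in Theorem 1 are nonnegative, so they can serve as sampling weights.

**Theorem 3.** *After preprocessing within the same bound, a uniform optimal DAG or a uniform minimal triangulation can be drawn in an expected number of steps linear in the size of the output.*

Together with Fact 2, this gives our main result.

**Theorem 4.** *The optimal DAGs of a graph $G$, and likewise its minimal triangulations, can be counted in time polynomial in $n$ and $|\Delta(G)|$, and also in time $1.7347^n n^{O(1)}$. The same bounds hold for the expected time of uniform sampling.*

The time is thus polynomial on, for instance, weakly chordal, circle, and circular-arc graphs, which have polynomially many minimal separators (see Fomin, Todinca, and Villanger 2015). The formulas also accommodate constraints.

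**Corollary 1.** *Given $\mathcal P\subseteq\Pi(G)$, the optimal DAGs and the minimal triangulations whose maximal cliques all lie in $\mathcal P$ can be counted, separately for each number of edges, in time $(|\mathcal P|+1)\,n^{O(1)}$. In particular, on every graph, the optimal DAGs of in-degree at most $d$ and their classes can be counted in time $n^{d+O(1)}$.*

Finally, the dependence on $|\Delta(G)|$ cannot simply be removed.

**Theorem 5.** *The problems $\#\mathrm{OPT}$ and $\#\mathrm{TRI}$ are #P-complete, even on graphs whose vertex set is the union of two cliques. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate either number on general graphs within a factor $2^{n^{1-\varepsilon}}$. Unless $\mathrm{NP}=\mathrm{RP}$, neither family can be sampled in polynomial time within total variation distance $1/2$ of uniform.*

*Sketch of Proof.* The minimal triangulations of two joined cliques encode orderings under precedence constraints. A large set of added vertices gives all of them nearly the same number of AMOs. Ordinary precedence constraints encode linear extensions. Constraints of the form "after $u$ or after $v$" make a typical ordering reveal a small vertex cover. ∎

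## 7 Conclusion

The overcounting correction of Clique-Picking does not need a fixed chordal graph. One choice per minimal separator serves all minimal triangulations at once. As a result, counting and sampling optimal DAGs and their classes costs, up to a polynomial factor, no more than listing the potential maximal cliques. We have not evaluated the algorithm experimentally.

# Appendix: Detailed Proofs

Lemmas that appear only here carry a ⋆. Unless another graph is named, neighborhoods and full components refer to $G$.

## Proofs of Section 3: Optimal DAGs and Minimal Triangulations

**Proof of Lemma 1.** For undirected graphs on $V$, we have $\mathcal I(H)\subseteq\mathcal I(H')$ if and only if $H'\subseteq H$. In particular, every AMO of a triangulation of $G$ is an I-map.

Let $\alpha$ be any I-map, with topological ordering $\tau$. Define the DAG $\alpha_\tau$ by putting $u\to v$ if $u$ precedes $v$ and $G$ has a $u$–$v$ path whose inner vertices all come after $v$.

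If $u\to v\leftarrow u'$ in $\alpha_\tau$ and $u$ precedes $u'$, joining the two paths shows $u\to u'$. Hence $\alpha_\tau$ is an AMO of its skeleton, which is therefore a triangulation of $G$.

Every edge $u\to v$ of $\alpha_\tau$ belongs to $\alpha$. Otherwise the parents of $v$ in $\alpha$ would d-separate $u$ from $v$, although the defining path in $G$ avoids them. So $\alpha_\tau$ is a subgraph of $\alpha$, and $\mathcal I(\alpha)\subseteq\mathcal I(\alpha_\tau)$. The inclusion is strict if $\alpha\ne\alpha_\tau$, since two vertices of a DAG can be d-separated exactly when they are nonadjacent.

An optimal $\alpha$ thus equals $\alpha_\tau$ and is an AMO of a triangulation $H$. This $H$ is minimal, as an AMO of a smaller triangulation would have strictly more statements.

Conversely, let $\alpha$ be an AMO of a minimal triangulation $H$, and suppose that an I-map $\beta$ has $\mathcal I(\alpha)\subsetneq\mathcal I(\beta)$. By the above, $\mathcal I(\beta)\subseteq\mathcal I(H')$ for some triangulation $H'$. Then $H'\subsetneq H$, a contradiction.

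Finally, AMOs of $H$ and $H'$ are Markov equivalent if and only if $H=H'$. ∎

The next lemma is a standard property of minimal triangulations (cf. Parra and Scheffler 1997), stated in the form we need.

**⋆ Lemma 5.** *Let $C$ be a block, $S=N(C)$, and $H\in\mathcal T(C)$. Let $Q\supseteq S$ be a clique of $H$. The components of $H-Q$ are those of $G[C\setminus Q]$, and each has the same neighborhood in $H$ as in $G$. If $Q\neq S$, then $Q$ has the same full components in $H$ as in $G$.*

*Proof.* Let $H'$ be the union of the complete graph on $Q$ and the graphs $H[N[D]]$, where $D$ ranges over the components of $G[C\setminus Q]$. It is chordal, because it arises by gluing chordal graphs along the cliques $N(D)\subseteq Q$. Since $G\langle C\rangle\subseteq H'\subseteq H$, minimality gives $H'=H$. This proves the first assertion.

The remaining components of $G-Q$ are the components of $G-S$ other than $C$. Their neighborhoods lie in $S$, so they are not full for $Q\ne S$. ∎

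**Proof of Lemma 2.** Let $S\subsetneq K\subseteq N[C]$. The components $D$ of $G\langle C\rangle-K$ are those of $G[C\setminus K]$. They have the same neighborhoods as in $G$, and $G\langle C\rangle\langle D\rangle=G\langle D\rangle$.

The other components of $G-K$ have their neighborhoods inside $S$. If $C\ne V$, one of them has neighborhood exactly $S$. Hence $K$ satisfies the criterion of Fact 1(a) in $G$ if and only if it does so in $G\langle C\rangle$. The set $S$ itself fails the criterion in $G\langle C\rangle$, because $C$ is full.

So $\Pi(C)$ is the set of potential maximal cliques of $G\langle C\rangle$ that contain $S$, which proves (a). Part (b) follows from Fact 1(b) for $G$ and Fact 1(c) for $G\langle C\rangle$.

For (c), fix $H$. The edges inside $K$ are prescribed, and every other edge meets exactly one $D$. The clique $K$ is initial exactly if no edge points from any $D$ into $N(D)$. In that case the parents of a vertex of $K$ lie in the clique $K$, and any directed cycle stays inside one $D$. The parents of a vertex of $D$ lie in $N[D]$. Thus the conditions on $(H,\alpha)$ are precisely the conditions defining $\mathcal A(D)$, imposed for each $D$ separately. ∎

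## Proofs of Section 4: Forbidden Prefixes without a Clique Tree

For a minimal separator $X\subseteq K\in\Pi(G)$, let $\mathrm{side}(X,K)$ be the full component of $X$ containing $K\setminus X$, as given by Fact 1(b). Then $X\in\mathrm{FP}(K)$ if and only if $\mathrm{side}(X,K)\ne\mathrm{lead}(X)$.

**Proof of Lemma 3.** Let $X,Y\in\mathrm{FP}(K)$ with $Y\not\subseteq X$. The set $\mathrm{lead}(Y)$ is connected, avoids $K\supseteq X$, and has a neighbor in $Y\setminus X\subseteq K\setminus X$. Hence it lies in $\mathrm{side}(X,K)$, and
$$\min\mathrm{lead}(X)<\min\mathrm{side}(X,K)\le\min\mathrm{lead}(Y).$$
If also $X\not\subseteq Y$, the opposite inequality would hold as well. ∎

**Proof of Proposition 1.** Let $Q$ be an initial clique and $v\notin Q$. The set $Q\cup\{v\}$ is an initial clique if and only if the parent set of $v$ is $Q$. Any such $v$ lies in a full component of $Q$ in $H$.

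We claim that each such component $D$ contains exactly one such vertex. The restriction of $\alpha$ to $D$ is an AMO of a connected graph, so it has a unique source $v$. All other vertices of $D$ have a parent in $D$ and do not qualify.

Now let $q\in Q$. It has a neighbor $u\in D$, and $q\to u$ because $Q$ is initial. If $u\ne v$, then $u$ has a parent $u'\in D$. Parents form a clique, so $q$ is adjacent to $u'$, and $q\to u'$. Repeating this step, we reach $v$ by acyclicity. Thus the parent set of $v$ is $Q$, as claimed.

The initial cliques form a tree with root $S$, in which the parent of $Q\ne S$ arises by deleting the last vertex of $Q\setminus S$. By the claim, the children of $Q$ correspond bijectively to its full components in $H$. A clique without a full component is maximal, so the leaves are exactly the initial maximal cliques.

The root has the single full component $C$ in $H$. By Lemma 5, every other node has the same full components in $H$ as in $G$. Hence the tree branches exactly at the nodes $Q\supsetneq S$ that belong to $\Delta(G)$.

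Let $K$ be a leaf. It lies in $\Pi(C)$ by Lemma 2(a). The nodes on the path to $K$ are the unions of $S$ with the prefixes of the permutation of $K\setminus S$. At a branching node $Q$, this path enters $\mathrm{side}(Q,K)$. So the permutation is allowed if and only if the path enters $\mathrm{lead}(Q)$ at every branching node $Q$. Exactly one path from the root to a leaf does so. ∎

**Proof of Proposition 2.** By Lemma 2(a), all maximal cliques of $H$ containing $S$ belong to $\Pi(C)$.

*Existence.* Suppose that $\mathrm{FP}(K,S)\ne\emptyset$ for all these cliques $K$. Let $X_K$ be the smallest member of this chain. Choose $K$ so that $|\mathrm{lead}(X_K)|$ is minimum, and put $X=X_K$ and $D=\mathrm{lead}(X)$.

The set $D$ avoids $K$, has $N(D)\subseteq K$, and lies in $C$ by Lemma 5. So $D\in\mathcal C(K,C)$, and $H[N[D]]\in\mathcal T(D)$ by Lemma 2(b). Take a maximal clique $K'\supseteq X$ of $H[N[D]]$. It meets $D$ by Lemma 2(a), and so it is maximal in $H$ by Lemma 5.

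Let $Y=X_{K'}$. We have $Y\ne X$, since $K'$ meets $\mathrm{lead}(X)$. If $Y\subsetneq X$, then $\mathrm{side}(Y,K)=\mathrm{side}(Y,K')$, because both contain $X\setminus Y$. This would put $Y$ into $\mathrm{FP}(K,S)$, whose smallest member is $X$.

Hence $Y$ contains a vertex $y\in K'\setminus X\subseteq D$. The set $\mathrm{lead}(Y)$ is connected, avoids $K'\supseteq X\cup\{y\}$, and contains a neighbor of $y$. It is therefore contained in $D\setminus\{y\}$, contradicting the choice of $K$.

*Uniqueness.* Let $K\ne K'$ be maximal cliques of $H$ containing $S$. The nonempty clique $K'\setminus K$ lies in one component $D$ of $H-K$. Likewise, $K\setminus K'$ lies in one component $D'$ of $H-K'$.

By Lemma 5, these are components of $G-K$ and $G-K'$, and both $X=N(D)$ and $X'=N(D')$ contain $K\cap K'\supseteq S$. By Fact 1(b), $X$ and $X'$ are minimal separators. If $X=S$, then $D\subseteq C$ would be a component of $G-S$ and so equal to $C$. This is impossible, as $C$ meets $K$. Hence $X\supsetneq S$, and similarly $X'\supsetneq S$.

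Put $L=\mathrm{side}(X,K)$ and $L'=\mathrm{side}(X',K')$. Since $L$ meets $K$, the sets $L$ and $D$ are different full components of $X$. Thus $L$ avoids $N[D]$, which contains $K'$. Moreover, $L$ is connected and contains the nonempty set $K\setminus X\subseteq K\setminus K'$. It follows that $L\subseteq D'$. By symmetry, $L'\ne D'$ and $L'\subseteq D$.

If both $\mathrm{FP}(K,S)$ and $\mathrm{FP}(K',S)$ were empty, we would have $L=\mathrm{lead}(X)$ and $L'=\mathrm{lead}(X')$. Then
$$\min L<\min D\le\min L'<\min D'\le\min L,$$
a contradiction. ∎

## Proofs of Section 5: Clique-Picking on Arbitrary Graphs

**Proof of Theorem 1.** Proposition 1 and Lemma 2(a) partition $\mathcal A(C)$ according to a clique $K\in\Pi(C)$ and an allowed permutation of $K\setminus S$. By Lemma 2(c), each part has $\prod_D a(D)$ elements.

Likewise, Proposition 2 partitions $\mathcal T(C)$ according to a clique $K\in\Pi(C)$ with $\mathrm{FP}(K,S)=\emptyset$. By Lemma 2(b), each part has $\prod_D t(D)$ elements. ∎

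**Proof of Lemma 4.** The sets $X\setminus S$ with $X\in\mathrm{FP}(K,S)$ are nonempty proper subsets of $K\setminus S$, and they are nested by Lemma 3. A nonempty proper prefix of a permutation contains its first vertex but not its last. For the reversed permutation it is the other way around. Two such prefixes are never nested, so every permutation or its reverse is allowed.

For the formula, classify the permutations that are not allowed by their longest forbidden prefix $X\setminus S$. This prefix can be ordered in $|X\setminus S|!$ ways, and the remainder in $\phi(K,X)$ ways. ∎

## Proofs of Section 6: The Complexity of #OPT and #TRI

**Proof of Theorem 2.** For each $X\in\Delta(G)$, compute in $O(n^2)$ steps the components of $G-X$, an array giving the component of each vertex, and $\mathrm{lead}(X)$. Store the separators in a binary trie, so that a lookup takes $O(n)$ steps.

Now fix $K\in\Pi(G)$. In $O(n^2)$ steps, find the components $D$ of $G-K$, look up their neighborhoods, and determine the chain $\mathrm{FP}(K)$. Record for each vertex the first member of the chain that contains it, if any. Lemma 4 gives all values $\phi(K,X)$ with $X\in\mathrm{FP}(K)$, from the largest $X$ downward, in $O(n^2)$ steps.

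By Fact 1(b), the blocks $C$ with $K\in\Pi(C)$ are $V$ and the sets $\mathrm{side}(N(D),K)$. There are at most $n$ of them. For each, $O(n)$ steps suffice to:

- read $\mathcal C(K,C)$ off the array of $S=N(C)$;
- locate $\mathrm{FP}(K,S)$, a final segment of the chain, using the recorded indices;
- compute $\phi(K,S)$ and the two products.

The total is $O(n^2)$ steps per $K$. The numbers count partially directed graphs on at most $n$ vertices or permutations of them, so they have $O(n^2)$ bits. ∎

**Proof of Theorem 3.** For each block and each sum in Theorem 1, build an alias table (Vose 1991). This takes time linear in the number of terms, and afterwards a term can be drawn proportionally to its value in $O(1)$ steps. With each term, store $S$, $K\setminus S$, and pointers to $\mathrm{FP}(K,S)$ and to the blocks in $\mathcal C(K,C)$.

To sample from $\mathcal A(C)$, draw $K$ in this way. Then draw uniform permutations of $K\setminus S$ until one is allowed, and recurse independently on all $D\in\mathcal C(K,C)$. By Proposition 1 and Lemma 2(c), a given pair arises in exactly one way. By induction, its probability is
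$$\frac{\phi(K,S)\prod_D a(D)}{a(C)}\cdot\frac1{\phi(K,S)}\cdot\prod_D\frac1{a(D)}=\frac1{a(C)}.$$
Sampling from $\mathcal T(C)$ works the same way, with Proposition 2 and without the permutation.

By Lemma 4, at most two permutations are drawn in expectation. Each is generated and tested in $O(|K\setminus S|)$ steps, using the running maximum of the recorded chain indices. Over the whole recursion, the sets $K\setminus S$ are nonempty and partition $V$. Each call outputs the edges inside $K$ that are not inside $S$, so every edge is output once. ∎

**Proof of Theorem 4.** By Lemma 2(a), every minimal separator lies in a potential maximal clique. Fact 1(b) then gives $|\Delta(G)|\le n|\Pi(G)|$. Now combine Fact 2 with Theorems 2 and 3. Each step takes polynomial time, in expectation for random draws. ∎

**Proof of Corollary 1.** In Lemma 2(b), the maximal cliques of $H$ are $K$ and the maximal cliques of the graphs $H[N[D]]$. Indeed, the latter meet $D$ by Lemma 2(a), and every clique of $H$ meeting $D$ lies in $N[D]$. Restricting both sums to $K\in\mathcal P$ therefore counts the required objects. Only the at most $n|\mathcal P|$ separators inside members of $\mathcal P$ are needed.

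To record the number of edges, multiply the term of $K$ by $z^{\binom{|K|}2-\binom{|S|}2}$ and compute with polynomials in $z$.

The largest in-degree of an AMO is the size of a largest clique minus one. For the last claim, let $\mathcal P$ consist of the sets of size at most $d+1$ that pass the test of Fact 1(a). ∎

For hardness, let $\mathcal F$ be a family of $r$ nonempty sets whose union is a set $B$ of size $q\le r$. A *union* will mean a union of members of $\mathcal F$, possibly the empty one. Call $\mathcal F$ *accessible* if every nonempty union has an element whose removal leaves a union. An ordering of $B$ is *feasible* if all its prefixes are unions. Let $w$ be the number of feasible orderings.

Let $Z$ be a set of $s=4r^3$ new vertices. The graph $G_{\mathcal F}$ consists of the cliques $Z\cup\mathcal F$ and $B$, together with an edge $F-b$ whenever $b\in F$. The first identity below is a case of the known correspondence between minimal triangulations of two joined cliques and maximal chains in a lattice (Berry and Sigayret 2004).

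**⋆ Lemma 6.** *If $\mathcal F$ is accessible, then*
$$\#\mathrm{TRI}(G_{\mathcal F})=w=\left\lfloor\frac{\#\mathrm{OPT}(G_{\mathcal F})}{(s+r)!}\right\rfloor.$$

*Proof.* Let $X\subsetneq Y$ be unions. By accessibility, $Y$ has an ordering whose prefixes are unions. If $y$ is its first element outside $X$, then $X\cup\{y\}$ is a union. Hence every chain of unions consists of prefixes of one feasible ordering.

*Triangulations.* An induced cycle of length at least four in a supergraph of $G_{\mathcal F}$ has exactly two vertices in each clique. So the supergraph is chordal if and only if the neighborhoods in $B$ of the vertices of $Z\cup\mathcal F$ are nested. For a feasible ordering $\sigma=(b_1,\dots,b_q)$, let $H_\sigma$ arise by joining each $F$ to the shortest prefix of $\sigma$ containing it. This is a triangulation.

Let $H$ be any triangulation, and let $B_F$ be the neighborhood of $F$ in $B$. The sets $\bigcup\{F'\mid B_{F'}\subseteq B_F\}$ form a chain of unions, and each lies between $F$ and $B_F$. Hence $H$ contains some $H_\sigma$.

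Each prefix $\{b_1,\dots,b_j\}$ is a union, so it contains a set $F_j\in\mathcal F$ with $b_j\in F_j$. In $H_\sigma$, the neighborhood of $F_j$ in $B$ is exactly this prefix.

Suppose that $H_\rho\subseteq H_\sigma$ and that $\rho$ agrees with $\sigma$ before position $j$. The shortest prefix of $\rho$ containing $F_j$ has length at least $j$ and lies in $\{b_1,\dots,b_j\}$. So the orderings also agree at position $j$, and by induction $\rho=\sigma$. Thus the graphs $H_\sigma$ are distinct and are exactly the minimal triangulations. Moreover, $\sigma$ can be read off $H_\sigma$.

*Orientations.* Consider first the AMOs of $H_\sigma$ with no edge from $B$ to $\mathcal F$. For $i<j$, the edge $F_i\to b_i$ forces $b_i\to b_j$, since $F_i$ and $b_j$ are nonadjacent. Conversely, any ordering of $Z\cup\mathcal F$ followed by $\sigma$ gives such an AMO. So there are exactly $(s+r)!$ of them.

Now let an AMO contain an edge $b\to F$. Then $F\to z$ for all $z\in Z$. Suppose that $z\to F'$ for some $z\in Z$ and $F'\in\mathcal F$. Then $F'\to b'$ for every neighbor $b'\in B$ of $F'$, and there is at least one. The path $b\to F\to z\to F'\to b'$ shows that $b$ is not among these neighbors and that $b\to b'$. So $b'$ has the nonadjacent parents $b$ and $F'$, which is impossible.

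Hence all edges between $\mathcal F$ and $Z$ point into $Z$, and there are at most $s!\,(r+q)!$ AMOs of this second kind. Summed over all $\sigma$, their number is at most
$$q!\,s!\,(r+q)!<s!\,r^r(2r)^{2r}=s!\,s^r\le(s+r)!.$$
This proves the second identity. ∎

**Proof of Theorem 5.** *Exact counting.* Both problems lie in #P, because a triangulation is minimal exactly if no single added edge can be removed while preserving chordality (Rose, Tarjan, and Lueker 1976). The principal down-sets of a partial order form an accessible family whose feasible orderings are the linear extensions. Counting these is #P-hard (Brightwell and Winkler 1991), so Lemma 6 gives hardness.

*Approximation.* Håstad (2001) proved that it is NP-hard to approximate the size of a minimum vertex cover within any constant factor below $7/6$. Let $\Gamma$ be a graph with $\nu\ge4$ vertices, $e\ge1$ edges, and minimum vertex cover size $\kappa$.

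Let $B$ consist of the vertices of $\Gamma$ and $M=\nu^{100}$ copies of each edge. Let $\mathcal F$ consist of all single vertices and all pairs formed by a copy and one of its endpoints. This family is accessible: remove a copy if there is one, and any vertex otherwise. An ordering is feasible if and only if each copy is preceded by one of its endpoints.

Let $p=w/q!$ be the probability that a uniform ordering is feasible. It suffices that a fixed minimum cover precedes all copies, so
$$p\ge\binom{eM+\kappa}{\kappa}^{-1}\ge(eM+1)^{-\kappa}\ge\nu^{-102\kappa}.\tag{1}$$

For a feasible $\sigma$, take the edge whose first copy comes last, and let $U_\sigma$ be the set of vertices of $\Gamma$ before that copy. Then $U_\sigma$ is a vertex cover, and it precedes all $M$ copies of this edge. A union bound over edges and $k$-sets of vertices gives
$$\Pr\big[\sigma\text{ feasible and }|U_\sigma|\ge k\big]\le e\binom\nu k\binom{M+k}k^{-1}\le\nu^{2-99k}.\tag{2}$$

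By (1), and by (2) with $k=\kappa$, we have $97\kappa\le-\log_\nu p\le102\kappa$. By Lemma 6, an estimate of either count within a factor $2$ determines $p$ within a factor $4\le\nu$. It thus yields a number between $96\kappa$ and $103\kappa$. Since $103/96<7/6$, computing such an estimate is NP-hard.

Let $G_{\mathcal F}$ have $n_0$ vertices, and take $\ell=\lceil n_0^{1/\varepsilon}\rceil$ disjoint copies of it. This raises both counts to the power $\ell$. The $\ell$-th root of an estimate within a factor $2^{(\ell n_0)^{1-\varepsilon}}$ is then an estimate for $G_{\mathcal F}$ within a factor $2$.

*Sampling.* By (1), and by (2) with $k=\lceil1.1\kappa\rceil$, the fraction of feasible orderings with $|U_\sigma|\ge1.1\kappa$ is at most $\nu^{2-6.9\kappa}<1/100$. A uniform minimal triangulation gives a uniform feasible $\sigma$. By the proof of Lemma 6, a uniform optimal DAG gives each $\sigma$ with probability at most $2/w$.

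A sampler within total variation distance $1/2$ of either distribution therefore finds a vertex cover smaller than $1.1\kappa$ with probability at least $0.48$. The cover can be verified, so Håstad's theorem gives $\mathrm{NP}=\mathrm{RP}$. ∎
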